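\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\renewcommand{\baselinestretch}{1.1}
\numberwithin{equation}{section}

\begin{document}
\title{\huge A Coding Argument for Robust Matrix Recovery}
\author{Claude}
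\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the recovery guarantees of Fang, Liu, Toh and Zhou for matrix completion with a max-norm constraint and a nuclear-norm penalty under non-uniform sampling. We encode each row of the factors of a matrix as a random string of integers, whose length grows with the squared norm of that row. A variance computation and a union bound over strings then control both the noise and the sampling, for both norms at once. The proof needs no empirical process theory, no matrix concentration inequality and no Grothendieck inequality. It also removes the residual terms from the original bounds and, with a smaller penalty, the logarithmic factor. One of the two original guarantees is false as printed, because a factor is missing from its tuning parameter. We give a counterexample and prove that guarantee with the factor restored.
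\end{abstract}

\section{Introduction} \label{sec:int}

In noisy matrix completion, one sees $n$ randomly located entries of a matrix $M^0\in\RR^{d_1\times d_2}$, each with an additive error, and wishes to estimate all the entries. This is possible when $M^0$ has small rank and bounded entries. Two convex substitutes for the rank are in common use. The nuclear-norm gives fast rates when the sampling distribution is not far from uniform \citep{klt,nw,klopp}. The max-norm gives a slower rate, but one that survives when a few rows or columns receive most of the observations \citep{ss,fs,cz}.

\citet{fltz} combine the two regularizers. Their main result, Theorem~4.1 of that paper, gives the hybrid estimator a guarantee of each kind. Let $r_0$ bound the rank, let $d=d_1+d_2$, and let $L$ be the largest probability of sampling a given row or column. Suppressing the other parameters, the mean squared error is at most of order
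$$
\text{(i)}\ \ \sqrt{\frac{r_0d}{n}} \qquad\text{or}\qquad \text{(ii)}\ \ L\,\frac{r_0d_1d_2\log d}{n},
$$
according to the choice of the tuning parameter.

Their proof imports its probabilistic estimates from two separate analyses. Part (i) uses bounds of \citet{cz}, which rest on Grothendieck's inequality and on Rademacher complexity estimates for empirical processes. Part (ii) uses the restricted strong convexity lemma of \citet{klopp}, proved by peeling, Massart's concentration inequality, symmetrization and contraction. It also uses matrix concentration inequalities to bound two spectral norms. The textbook treatment of the nuclear-norm estimator \citep[Chapter~10]{wain} follows the same plan. So does the work of \citet{lw}, who remove the logarithm by using sharper matrix concentration inequalities. These are the simplest earlier routes to such bounds that we know.

Our contribution is a single elementary argument that replaces all of these tools. For one fixed matrix, each of the two inequalities we need is a scalar Chernoff bound. A union bound extends them to a countable family of matrices indexed by strings of integers. Every matrix is the mean of a random member of this family, so the inequalities extend to all matrices at the price of a variance term. Parts (i) and (ii) then come from two values of one scale parameter.

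One correction to the statement is necessary. In the arXiv text of \citet{fltz}, the tuning parameter of part (ii) lacks a factor $\sqrt{(\log d)/n}$. Their proof requires this factor, and the claim fails without it (Remark~\ref{rmk:typo}). We prove part (i) as stated, and part (ii) with this factor restored.

Several ingredients of the argument are known. Union bounds weighted by code length go back at least to \citet{bc}. \citet{bhll} and \citet{cb} pass from a countable code to a continuum by unbiased random approximation in order to analyze $\ell_1$ penalties, in the tradition of Maurey's empirical method \citep{pisier}. Their strategy is the closest to ours. Compressing inner products by random projection and randomized rounding appears in \citet[Section~4]{ak}. Our complexity measure \eqref{eqn:Gamma} is a variant of the smoothed weighted trace-norm of \citet{fsss}. The step we have not seen elsewhere is to give each row and column its own string length, and to decode an entry from the coordinates that its two strings share. This is what lets the code handle the nuclear-norm, whose factors can have rows of very different sizes.

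\vspace{0.1in}
\noindent{\bf Notation.} We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear and elementwise maximum norms of a matrix, and $\|\cdot\|_p$ for the $\ell_p$-norm of a vector. The set $\cV$ is the disjoint union of the $d_1$ rows and the $d_2$ columns, so that $|\cV|=d$. The letter $k$ denotes a row, $\ell$ a column, and $v$ either. We set $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$, and $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$. We assume $d\ge3$, so that $\log d\ge1$; the main theorem is vacuous otherwise.

\vspace{0.1in}
\noindent{\bf Paper Organization.} Section~\ref{sec:pre} sets up the model and proves two standard facts from linear algebra. Section~\ref{sec:alg} constructs the code and derives two uniform inequalities from it. Section~\ref{sec:thm} states and proves the main theorem, and Section~\ref{sec:con} concludes.

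\section{Preliminaries and Problem Formulation} \label{sec:pre}

We begin by describing both regularizers through factorizations, and then define the estimator.

\begin{defi}
A \emph{factorization} of $B\in\RR^{d_1\times d_2}$ is a family $w=(w_v)_{v\in\cV}$ of vectors in some $\RR^p$ such that $B_{k\ell}=\langle w_k,w_\ell\rangle$ for all $k,\ell$. The \emph{max-norm} $\|B\|_{\max}$ is the least value of $\max_k\|w_k\|_2\cdot\max_\ell\|w_\ell\|_2$ over all factorizations.
\end{defi}

Rescaling the two sides of an optimal factorization gives one with $\max_v\|w_v\|_2^2=\|B\|_{\max}$. If $B=U\Sigma V^T$ is a singular value decomposition, the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$ give a factorization with $\sum_v\|w_v\|_2^2=2\|B\|_*$.

Let the locations $(i_t,j_t)$, $t=1,\ldots,n$, be independent draws from a distribution $\Pi=(\pi_{k\ell})$ on the entries. The observations are
$$
Y_t=M^0_{i_t,j_t}+\sigma\xi_t,\qquad t=1,\ldots,n,
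$$
where $\sigma>0$ and the $\xi_t$ are i.i.d.\ $N(0,1)$ variables, independent of the locations. For $v\in\cV$, let $\pi_v$ be the probability that a draw falls in the row or column $v$, and let $n_v$ be the number of draws that do. Then
\begin{equation}\label{eqn:marg}
\sum_v\pi_v=2,\qquad \sum_v n_v=2n,\qquad L:=\max_v\pi_v\ge\frac1{d_1\wedge d_2}.
\end{equation}
We write $\|B\|_n^2=n^{-1}\sum_tB_{i_t,j_t}^2$ and $\|B\|_\Pi^2=\sum_{k,\ell}\pi_{k\ell}B_{k\ell}^2$. The hybrid estimator analyzed by \citet{fltz} is any
\begin{equation}\label{eqn:hybrid}
\hat M\in\argmin_{M\in\cK(\alpha,R)}\ \frac1n\sum_{t=1}^n\big(Y_t-M_{i_t,j_t}\big)^2+\mu\|M\|_*,
\end{equation}
where $\cK(\alpha,R)=\{M:\|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R\}$ and $\alpha,R,\mu>0$.

The rank enters only through two known facts. For the first, see \citet{lmss}; we prove it by the determinant argument of \citet{kw}. The second comes from the decomposition used by \citet{rfp} and \citet{klopp}.

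\begin{lem}\label{lem:rank}
Let $M\in\RR^{d_1\times d_2}$ have rank $r$. Then
\begin{itemize}
\item[(a)] $\|M\|_{\max}\le\sqrt r\,\|M\|_\infty$;
\item[(b)] $\|M\|_*-\|M+\Delta\|_*\le3\sqrt r\,\|\Delta\|_F-\|\Delta\|_*$ for every $\Delta\in\RR^{d_1\times d_2}$.
\end{itemize}
\end{lem}
\begin{proof}
We may assume $r\ge1$.

(a) Write $M_{k\ell}=\langle a_k,b_\ell\rangle$, where the $a_k$ span $\RR^r$. Choose a probability vector $(p_k)$ that maximizes the determinant of $S=\sum_kp_ka_ka_k^T$. The derivative of $\log\det\{(1-u)S+ua_ka_k^T\}$ at $u=0$ equals $a_k^TS^{-1}a_k-r$ and cannot be positive. Hence the factorization $w_k=S^{-1/2}a_k$, $w_\ell=S^{1/2}b_\ell$ has $\|w_k\|_2^2\le r$ and $\|w_\ell\|_2^2=\sum_kp_kM_{k\ell}^2\le\|M\|_\infty^2$.

(b) Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $M$. Split $\Delta$ into the orthogonal parts $\Delta'=P\Delta+(I-P)\Delta Q$ and $\Delta''=(I-P)\Delta(I-Q)$. The first has rank at most $2r$, so $\|\Delta'\|_*\le\sqrt{2r}\,\|\Delta\|_F$. The second has row and column spaces orthogonal to those of $M$, so $\|M+\Delta''\|_*=\|M\|_*+\|\Delta''\|_*$. Therefore
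$$
\|M+\Delta\|_*\ge\|M\|_*+\|\Delta''\|_*-\|\Delta'\|_*\ge\|M\|_*+\|\Delta\|_*-2\|\Delta'\|_*,
$$
and the claim follows from $2\sqrt2<3$.
\end{proof}

\section{Encoding Algorithm} \label{sec:alg}

This section builds the code and uses it to control the noise and the sampling. The code serves only the analysis and plays no part in computing $\hat M$. Fix a deterministic scale $s>0$.

\subsection{Coding Framework}

A \emph{codeword} $x=(x_v)_{v\in\cV}$ assigns to every row and column a string of integers $x_v\in\ZZ^{m_v}$, of any length $m_v\ge1$. Its cost and its decoded matrix $A^x$ are
\begin{equation}\label{eqn:code}
\cost(x)=\sum_v\big(2m_v+\|x_v\|_1\big),\qquad
A^x_{k\ell}=\frac{\sqrt{m_km_\ell}}{s}\cdot\frac1{m_k\wedge m_\ell}\sum_{h=1}^{m_k\wedge m_\ell}x_{kh}\,x_{\ell h}.
\end{equation}
There are countably many codewords, and they do not depend on the data. Since $\sum_{z\in\ZZ}e^{-2-|z|}<1/2$, we have
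\begin{equation}\label{eqn:kraft}
\sum_xe^{-\cost(x)}\le\Big(\sum_{m\ge1}2^{-m}\Big)^d=1.
\end{equation}
Algorithm~\ref{alg:enc} turns a factorization into a random codeword. We write $\EE_x$ for the expectation over its internal randomness, with the data and the factorization held fixed.

\begin{algorithm}[htb]
\caption{Random encoding of a factorization}\label{alg:enc}
\begin{algorithmic}
\REQUIRE Vectors $w_v\in\RR^p$ for $v\in\cV$.
\STATE Draw $g_1,g_2,\ldots\sim N(0,I_p)$ and $\theta_{vh}\sim\mathrm{Uniform}[0,1)$ for $v\in\cV$, $h\ge1$, all independently.
\STATE Choose the lengths $m_v\leftarrow1+\lfloor s\|w_v\|_2^2\rfloor$.
\STATE Project: $z_{vh}\leftarrow\sqrt{s/m_v}\,\langle g_h,w_v\rangle$ for $h=1,\ldots,m_v$.
\STATE Round: $x_{vh}\leftarrow\lfloor z_{vh}+\theta_{vh}\rfloor$.
\ENSURE The codeword $x$.
\end{algorithmic}
\end{algorithm}

The cost and the error of this encoding are both governed by
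\begin{equation}\label{eqn:Gamma}
\Gamma(w)=\sum_v\omega_v\big(1+s\|w_v\|_2^2\big),\qquad\text{where }\ \omega_v=1+\frac{n_v+n\pi_v}{s^2}.
\end{equation}
For a matrix $B$, let $\Gamma(B)$ be the infimum of $\Gamma(w)$ over its factorizations.

\begin{lem}\label{lem:enc}
Let $x$ be the output of Algorithm~\ref{alg:enc} for a factorization $w$ of $B$. Then $\EE_xA^x=B$ and
$$
\EE_x\big\{\cost(x)+d+n\|A^x-B\|_n^2+n\|A^x-B\|_\Pi^2\big\}\le30\,\Gamma(w).
$$
\end{lem}
\begin{proof}
Each $z_{vh}$ is a centered Gaussian variable of variance at most one, and $|x_{vh}-z_{vh}|\le1$. Hence $\EE_x|x_{vh}|\le2$ and $\EE_xx_{vh}^4\le(3^{1/4}+1)^4<30$. The first bound gives $\EE_x\cost(x)+d\le5\sum_vm_v$.

Given the vectors $g_h$, the variables $x_{vh}$ are independent with means $z_{vh}$. Thus the products $x_{kh}x_{\ell h}$, $h\le m_k\wedge m_\ell$, have mean $\EE_xz_{kh}z_{\ell h}=sB_{k\ell}/\sqrt{m_km_\ell}$. These products are independent for different $h$, and their second moments are at most $30$ by the Cauchy--Schwarz inequality. So $A^x_{k\ell}$ has mean $B_{k\ell}$, and
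\begin{equation}\label{eqn:var}
\EE_x\big(A^x_{k\ell}-B_{k\ell}\big)^2\le\frac{30}{s^2}\cdot\frac{m_km_\ell}{m_k\wedge m_\ell}\le\frac{30}{s^2}\,(m_k+m_\ell).
\end{equation}
Summing \eqref{eqn:var} over the sample, and again with the weights $n\pi_{k\ell}$, bounds the last two terms in the lemma by $30s^{-2}\sum_v(n_v+n\pi_v)m_v$. The total is at most $30\sum_v\omega_vm_v\le30\,\Gamma(w)$.
\end{proof}

\begin{rmk}
Inequality \eqref{eqn:var} is the reason for using variable lengths. With a common length, the variance would scale as the product $\|w_k\|_2^2\|w_\ell\|_2^2$, and its sum over the sample would depend on which large rows meet which large columns. Here it is at most a row term plus a column term, so only the counts $n_v$ matter.
\end{rmk}

\subsection{Uniform Bounds}

We now apply a union bound to the codewords and average over the encoding.

\begin{prp}\label{prp:unif}
With probability at least $1-2e^{-d}$, every $B\in\RR^{d_1\times d_2}$ satisfies
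\begin{align}
\frac1n\sum_{t=1}^n\xi_tB_{i_t,j_t}&\le\frac12\|B\|_n^2+\frac{30}n\,\Gamma(B),\label{eqn:noise}\\
\|B\|_\Pi^2&\le4\|B\|_n^2+\frac{120}n\,\Gamma(B)\qquad\text{if }\|B\|_\infty\le1.\label{eqn:rsc}
\end{align}
\end{prp}
\begin{proof}
For a fixed matrix $A$, put $\Phi(A)=\sum_{k,\ell}\pi_{k\ell}(A_{k\ell}^2\wedge1)$. Then
$$
\EE\exp\Big\{\sum_t\xi_tA_{i_t,j_t}-\frac n2\|A\|_n^2\Big\}=1
\qquad\text{and}\qquad
\EE\exp\Big\{\frac n2\Phi(A)-n\|A\|_n^2\Big\}\le1.
$$
The first relation is the Gaussian moment generating function, given the locations. The second holds because $e^{-y}\le1-(y\wedge1)/2$ for $y\ge0$, so that $\EE\exp(-A_{i_t,j_t}^2)\le e^{-\Phi(A)/2}$. By Markov's inequality and \eqref{eqn:kraft}, with probability at least $1-2e^{-d}$ all codewords $x$ satisfy
\begin{align}
\sum_t\xi_tA^x_{i_t,j_t}&\le\frac n2\|A^x\|_n^2+\cost(x)+d,\label{eqn:u1}\\
\frac n2\Phi(A^x)&\le n\|A^x\|_n^2+\cost(x)+d.\label{eqn:u2}
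\end{align}

Fix data for which this holds. Take any $B$ and any factorization $w$ of it, and let $x$ be its random encoding. Since $\EE_xA^x=B$,
\begin{equation}\label{eqn:bv}
\EE_x\|A^x\|_n^2=\|B\|_n^2+\EE_x\|A^x-B\|_n^2.
\end{equation}
Apply $\EE_x$ to \eqref{eqn:u1}. By \eqref{eqn:bv} and Lemma~\ref{lem:enc}, we obtain \eqref{eqn:noise} with $\Gamma(w)$ in place of $\Gamma(B)$.

Now let $\|B\|_\infty\le1$. For real $a$ and $|b|\le1$ we have $|b|\le(|a|\wedge1)+|a-b|$. Squaring this entrywise and using \eqref{eqn:u2} gives
$$
n\|B\|_\Pi^2\le2n\Phi(A^x)+2n\|A^x-B\|_\Pi^2\le4\big\{n\|A^x\|_n^2+\cost(x)+d+n\|A^x-B\|_\Pi^2\big\}.
$$
Applying $\EE_x$ in the same way yields \eqref{eqn:rsc} with $\Gamma(w)$. Finally, take the infimum over $w$.
\end{proof}

\section{Theoretical Properties} \label{sec:thm}

We can now bound the error of the estimator \eqref{eqn:hybrid}. Set
$$
\cE=\frac{\|\hat M-M^0\|_F}{\sqrt{d_1d_2}},\qquad\beta=\alpha\vee\sigma,\qquad\tau=\frac{\sqrt{nL+\log d}}{n}.
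$$
The bounds \eqref{rate.1} and \eqref{rate.3} below are the two parts of Theorem~4.1 of \citet{fltz}, with the tuning parameter of the second corrected. That theorem also assumes $2<n\le d_1d_2$, and it takes the maximum of these bounds with $\nu\alpha^2(\log d)/n$ and $\nu\alpha^2\sqrt{(\log d)/n}$, respectively. We need neither the restriction nor the extra terms.

\begin{thm}\label{thm:main}
Let $r_0\ge1$ and $\nu\ge1$. Suppose that $\|M^0\|_\infty\le\alpha$, $\rank(M^0)\le r_0$, $R\ge\alpha\sqrt{r_0}$, and $\pi_{k\ell}\ge(\nu d_1d_2)^{-1}$ for all $k,\ell$. For every $n\ge1$, each of the following bounds holds with probability at least $1-3d^{-1}$.
\begin{itemize}
\item[(i)] If $\mu=c_1(dn)^{-1/2}$ with $c_1>0$, then
\begin{equation}\label{rate.1}
\cE^2\lesssim c_1^2\,\nu^2\,\frac{r_0d}n+\nu\beta\sqrt{\frac{R^2d}n}.
\end{equation}
\item[(ii)] If $\mu\ge960\,\sigma\tau$, then
\begin{equation}\label{rate.2}
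\cE^2\lesssim\nu^2r_0d_1d_2\,(\mu^2+\beta^2\tau^2).
\end{equation}
If $\mu=c_2\,\sigma\sqrt{L(\log d)/n}$ with $c_2\ge1400$, then
\begin{equation}\label{rate.3}
\cE^2\lesssim c_2^2\,\nu^2\beta^2L\,\frac{r_0d_1d_2\log d}n.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta=\hat M-M^0$ and $\rho=3\sqrt{r_0}\,\|\Delta\|_F=3\sqrt{r_0d_1d_2}\,\cE$. Note that $\cE\le\|\Delta\|_\infty\le2\alpha$. By Lemma~\ref{lem:rank}(a), $M^0\in\cK(\alpha,R)$. Comparing the objective values of $\hat M$ and $M^0$, and using Lemma~\ref{lem:rank}(b), we get
$$
\|\Delta\|_n^2+\mu\|\Delta\|_*\le\frac{2\sigma}n\sum_{t=1}^n\xi_t\Delta_{i_t,j_t}+\mu\rho.
$$
We work on the event of Proposition~\ref{prp:unif}, with $s$ chosen below, and write $T(a)=120\,n^{-1}a^2\,\Gamma(\Delta/(2a))$ for $a>0$. Inequality \eqref{eqn:noise} for $B=\Delta/(2\sigma)$ turns the last display into
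\begin{equation}\label{ineq.1}
\tfrac12\|\Delta\|_n^2+\mu\|\Delta\|_*\le\mu\rho+T(\sigma).
\end{equation}
The lower bound on $\pi_{k\ell}$ and inequality \eqref{eqn:rsc} for $B=\Delta/(2\alpha)$ then give
\begin{equation}\label{ineq.2}
\nu^{-1}\cE^2\le\|\Delta\|_\Pi^2\le8\mu\rho+8T(\sigma)+4T(\alpha).
\end{equation}
It remains to bound $T$. In both parts we use that $\cE^2\le a\cE+b$ implies $\cE^2\le a^2+2b$.

\medskip\noindent
(i) If $\beta\sqrt{d/n}>R$, then $\cE^2\le4\alpha^2\le4R^2\le4\beta R\sqrt{d/n}$, and we are done. So assume $\beta\sqrt{d/n}\le R$. Take $s=\sqrt{n/d}$, so that $\sum_v\omega_v=5d$ by \eqref{eqn:marg}. Concatenating max-norm factorizations of $\hat M$ and $-M^0$ gives a factorization of $\Delta$ with $\|w_v\|_2^2\le2R$ for all $v$. Hence $\Gamma(\Delta/(2a))\le5d(1+sR/a)$, and for $a\le\beta$,
$$
T(a)\le600\Big(\frac{a^2d}n+aR\sqrt{\frac dn}\,\Big)\le1200\,\beta R\sqrt{\frac dn}.
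$$
Now \eqref{ineq.2} gives $\cE^2\lesssim\nu^2r_0d_1d_2\mu^2+\nu\beta R\sqrt{d/n}$. Since $d_1d_2\le d^2$, this proves \eqref{rate.1}.

\medskip\noindent
(ii) Take $s=n\tau$, that is, $s^2=nL+\log d$. Each $n_v$ is binomial, so $\EE e^{n_v}=\{1+(e-1)\pi_v\}^n\le e^{2nL}$ and $\PP(n_v>2s^2)\le d^{-2}$. Outside a further event of probability at most $d^{-1}$, we therefore have $\omega_v\le4$ for all $v$. The total failure probability is at most $2e^{-d}+d^{-1}\le3d^{-1}$. The singular value factorization now gives $\Gamma(B)\le4(d+2s\|B\|_*)$, so
\begin{equation}\label{ineq.3}
T(a)\le480\Big(\frac{a^2d}n+a\tau\|\Delta\|_*\Big).
\end{equation}
Suppose that $\mu\ge960\,\sigma\tau$. Then \eqref{ineq.1} and \eqref{ineq.3} imply $\frac12\mu\|\Delta\|_*\le\mu\rho+480\,\sigma^2d/n$. Multiplying by $2\tau/\mu$ yields $\tau\|\Delta\|_*\le2\tau\rho+\sigma d/n$. We insert this in \eqref{ineq.3} and then in \eqref{ineq.2} to obtain
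\begin{equation}\label{ineq.4}
\nu^{-1}\cE^2\lesssim(\mu+\beta\tau)\rho+\frac{\beta^2d}n.
\end{equation}
This proves \eqref{rate.2}, because $d/n\le2Ld_1d_2/n\le2d_1d_2\tau^2$ by \eqref{eqn:marg}.

Finally, let $\mu=c_2\sigma\sqrt{L(\log d)/n}$. If $nL<\log d$, then $Ld_1d_2(\log d)/n>L^2d_1d_2\ge1$, and \eqref{rate.3} follows from $\cE\le2\alpha$. Otherwise $\tau^2\le2L/n$. Since $c_2\ge960\sqrt2$, we then have $\mu\ge960\,\sigma\tau$, and \eqref{rate.3} follows from \eqref{rate.2}.
\end{proof}

As in the original proof, $c_2$ is here a sufficiently large constant. Appendix~\ref{app:ext} shows that any fixed $c_2>0$ gives the same rate.

\begin{rmk}\label{rmk:typo}
Part (ii) is printed in \citet{fltz} with $\mu=c_2\sigma\sqrt L$. That version is false for every constant $c_2>0$. Take $d_1=d_2=m$, $n=m^2$, uniform sampling, $\alpha=\sigma=R=r_0=\nu=1$, and let all entries of $M^0$ equal one. Then $\mu=c_2m^{-1/2}$, and comparison with the zero matrix gives $\mu\|\hat M\|_*\le n^{-1}\sum_tY_t^2$. The right-hand side has mean $2$, so it is at most $4$ with probability at least $1/2$. On that event $\|\hat M\|_F\le4\sqrt m/c_2$, whereas $\|M^0\|_F=m$. Thus $\cE\ge1-4/(c_2\sqrt m)$, while the claimed bound on $\cE^2$ is of order $(\log m)/m$.

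The intended value is clear from their proof. It takes $\mu$ at least $3\sigma$ times a spectral norm whose leading bound is $\sqrt{L(\log d)/n}$, and it incurs an error term $\nu^2r_0d_1d_2\mu^2$. The value used in \eqref{rate.3} also agrees with equation (8) of \citet{klopp}.
\end{rmk}

\begin{rmk}
If $nL\ge\log d$, and in particular if $n\ge(d_1\wedge d_2)\log d$, then \eqref{rate.2} with $\mu=960\,\sigma\tau$ gives
$$
\cE^2\lesssim\nu^2\beta^2L\,\frac{r_0d_1d_2}n,
$$
with no logarithm. Part (ii) uses $R$ only to make $M^0$ feasible, so this also holds for $R=\infty$, which is the estimator of \citet{klopp}. For that estimator and $L\lesssim1/(d_1\wedge d_2)$, the same rate was obtained earlier by \citet[Theorem~2.3]{lw}. They assume that $n\gtrsim(d_1\wedge d_2)(\log d)^4\log(dn)$ and $\max_{k,\ell}\pi_{k\ell}\lesssim1/\{(d_1\wedge d_2)(\log d)^3\}$. The argument above weakens the first condition and does not need the second.
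\end{rmk}

\section{Conclusions} \label{sec:con}

Both guarantees for the hybrid estimator follow from one code. At the scale $s^2=n/d$, the weights $\omega_v$ have bounded average, which gives the max-norm bound. At the scale $s^2=nL+\log d$, they are uniformly bounded with high probability, which gives the nuclear-norm bound. The only tail estimate used is Markov's inequality. We have not optimized the numerical constants, and they are not meant as a guide to tuning in practice.

\appendix
\section{Extensions} \label{app:ext}

The lower bound on $c_2$ in Theorem~\ref{thm:main} affects only the constant in the conclusion.

\begin{prp}
Under the hypotheses of Theorem~\ref{thm:main}, let $\mu=c_2\sigma\sqrt{L(\log d)/n}$ with any $c_2>0$. Then \eqref{rate.3} holds with probability at least $1-3d^{-1}$, with $c_2^2$ replaced by a constant depending only on $c_2$.
\end{prp}
\begin{proof}
As before, the claim is trivial if $nL<\log d$, so we may assume $\tau^2\le2L/n$. If $c_2^2\log d\ge2\cdot960^2$, then $\mu\ge960\,\sigma\tau$ and \eqref{rate.2} applies. Otherwise $d\le d_0:=\exp(2\cdot960^2/c_2^2)$, and so $\|\Delta\|_*\le\sqrt d\,\|\Delta\|_F\le\sqrt{d_0}\,\rho$. Inequalities \eqref{ineq.2} and \eqref{ineq.3} hold for every $\mu$. They now give \eqref{ineq.4}, and hence \eqref{rate.2}, with a constant depending only on $c_2$. In both cases the claim follows from $\tau^2\le2L/n$.
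\end{proof}

\end{document}
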